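\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}
\title{On Resilient Hierarchical Secure Aggregation\\ with Collusion in Cyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secure aggregation over a cyclic network of $K$ clients and $K$ relays, in which each client uses $d$ relays and any $s$ relay messages may be lost. The server, or any one relay, may collude with $T\le K-2$ clients. For uniform inputs over a prime field of size greater than $K$ and every $T<d$, we determine the region of communication and key rates over all schemes, linear or not. The case $T=0$ already settles the open problem of full association, $d=K$, and corrects the region previously stated for it when $s\ge1$. With collusion, the region can exhibit a tradeoff between upload rate and key size. We also determine the region for $E\le d-s$ colluding relays when $T<d$ and $T+E\le K-d$. For a single relay and $T\ge d$, we find the optimal communication rates, and the individual and source key rates to within factors $2$ and $5$.
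\end{abstract}

\section{Introduction}
\subsection{Hierarchical Federated Learning (HFL)}
In HFL, clients reach the aggregation server through a layer of relays. Connecting each client to several relays lets the server recover the sum of all local models even when some links fail. It also saves randomness, since a client can mask its messages to different relays with the same short key.

Such savings are vulnerable to collusion. The keys are correlated so that they cancel in the sum, and a client that discloses its key thereby discloses part of the other keys. Relays that pool their observations can cancel a reused key. This paper asks how much communication and randomness are needed to withstand link failures and collusion together.

\subsection{Information-Theoretic Secure Aggregation}
Secure aggregation for federated learning was developed by Bonawitz \emph{et al.} \cite{bonawitz} and formulated information-theoretically by Zhao and Sun \cite{zhao}. For hierarchical networks in which each client has one relay, the rate region under client collusion was found in \cite{tree}, and a two-round model with dropouts and collusion is studied in \cite{li}. Lu \emph{et al.} \cite{lu} found the optimal communication rates of a fully connected network with stragglers and collusion, whose relays can talk to each other.

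Three works on cyclic networks are closest to ours. Zhang \emph{et al.} \cite{cyclic} treat reliable links without collusion. They determine the region for $d<K$. For $d=K$ they place the individual key rate between $1/K$ and $1/(K-1)$ and leave the region open. Weng \emph{et al.} \cite{weng} introduce the model with $s$ lost relay messages that we use. Their Theorem~1 states a rate region for linear schemes without collusion. For $d=K$ and $s=0$, it asserts the key rate $1/(K-1)$, supported by an argument that excludes the value $1/K$. Xu \emph{et al.} \cite{xu} allow $E$ relays to collude with $T$ clients, but assume reliable links and a trusted server. For schemes with minimum load on every link, $E\le d$, and sufficiently small coalitions, they prove the lower bounds $E/d$ and $E(T+d)/d$ on the individual and source key rates. They attain these for $E=1$ in part of the parameter range.

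\subsection{Our Contributions}
We strengthen \cite[Theorem~1]{weng} as follows. All converse bounds are proved for uniform inputs and arbitrary schemes.
\begin{itemize}
\item We determine the rate region when the server or one relay colludes with $T\le\min\{d-1,K-2\}$ clients, for all $K$, $d$ and $s$.
\begin{itemize}
\item For $T=0$ and $d=K$, this solves the problem left open in \cite{cyclic}. When $s\ge1$, the answer differs from the one in \cite{weng}, and attaining it requires a new scheme.
\item When $d-s>K-T$, the upload rate and the individual key rate cannot be minimized simultaneously. We give the exact tradeoff.
\end{itemize}
\item We determine the region for $E\le d-s$ colluding relays, provided that $T<d$ and $T+E\le K-d$.
\item For $E=1$ and $d\le T\le K-2$, we give a scheme with optimal communication rates whose two key rates are within factors $2$ and $5$ of optimal.
\end{itemize}

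\section{Problem Formulation}\label{sec:model}
Fix integers $K\ge2$, $0\le s<d\le K$, $0\le T\le K-2$ and $E\ge1$, and a prime $p>K$. Throughout,
\begin{align*}
n\triangleq d-s,\qquad \kappa\triangleq K-d,\qquad h\triangleq K-T .
\end{align*}
Clients and relays are indexed by $[K]$, with arithmetic modulo $K$. Client $k$ is linked to the relays in $\cR_k=\{k,\dots,k+d-1\}$, so relay $m$ is linked to the clients in $\cU_m=\{m-d+1,\dots,m\}$. Entropies are in $p$-ary units.

The inputs $\Theta=(\Theta_k)_{k\in[K]}$ are independent and uniform on $\F_p^L$, and $\Theta_\Sigma$ denotes their sum. Client $k$ holds a key $S_k$. The keys are functions of a source key $S_\Sigma$, which is independent of $\Theta$ and is the only other randomness. We write $D_k=(\Theta_k,S_k)$. A set in a subscript denotes a tuple, and the subscript $-k$ stands for $[K]\setminus\{k\}$.

Client $k$ sends $X_{m,k}$, a function of $D_k$, to each relay $m\in\cR_k$. Relay $m$ sends $Y_m$, a function of $(X_{m,k})_{k\in\cU_m}$, to the server. These functions are arbitrary. As in \cite{weng}, a relay that misses an incoming message stays silent, so a failure on either hop erases a message $Y_m$.

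\noindent\textbf{Correctness.} Any $K-s$ relay messages determine the sum:
\begin{align}
H(\Theta_\Sigma\mid Y_{\mathcal V})=0\qquad\text{for all }\mathcal V\subseteq[K],\ |\mathcal V|\ge K-s. \label{eq:correct}
\end{align}
\textbf{Security.} Let $X_\cE$ be the tuple of all messages sent to the relays in $\cE$. For all sets $\cE$ of at most $E$ relays and $\cT$ of at most $T$ clients,
\begin{align}
I(\Theta;X_\cE\mid D_\cT)&=0, \label{eq:relay}\\
I(\Theta;Y_{[K]}\mid\Theta_\Sigma,D_\cT)&=0. \label{eq:server}
\end{align}
Failures only remove observations, so these conditions cover every failure pattern. The server does not collude with relays. The clients in $\cH=[K]\setminus\cT$ are called \emph{honest}.

\noindent\textbf{Performance metrics.} The communication and key rates are
\begin{align*}
R_1=\max_k\sum_{m\in\cR_k}\frac{H(X_{m,k})}{L},\quad
R_2=\sum_{m}\frac{H(Y_m)}{KL},\quad
R_S=\max_k\frac{H(S_k)}{L},\quad
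R_{S_\Sigma}=\frac{H(S_\Sigma)}{L}.
\end{align*}
A tuple is achievable if, for some $L$, it is coordinatewise at least the rate tuple of a scheme satisfying \eqref{eq:correct}--\eqref{eq:server}. The region $\cC^*$ is the closure of the achievable tuples.

\begin{remark}\label{rem:model}
The setting of \cite{weng} has $T=0$ and $E=1$. Its input entries lie in $\{0,\dots,q-1\}$, with $q\ge2$ and $p>K(q-1)$, and its normalization multiplies both key rates by $\log p/\log q$. Our schemes are $\F_p$-linear and are correct and secure for every input distribution, so they apply there and deliver the integer sum.

Our converse also applies there to schemes with a uniform source key and linear keys, encoders and decoders that work for uniform inputs on $\{0,\dots,q-1\}^L$. Indeed, correctness is then a linear identity, and the input differences hidden from an observer form a subspace. Both properties extend to $\F_p^L$ by taking spans, and \eqref{eq:relay} shows that the message entropies do not depend on the input distribution.
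\end{remark}

\section{Main Results}
\begin{theorem}\label{thm:sparse}
Let $T<d$, $E\le d-s$ and $T+E\le K-d$. Then
\begin{align}
\cC^*=\left\{(R_1,R_2,R_S,R_{S_\Sigma})\ \middle|\
\begin{aligned}
&R_1\ge\frac{d}{d-s},\quad R_2\ge\frac1{d-s},\quad R_S\ge\frac{E}{d-s},\\
&R_{S_\Sigma}\ge\frac{ET+\max\{Ed,\,K-d\}}{d-s}
\end{aligned}\right\}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm:dense}
Let $E=1$ and $K-d\le T\le\min\{d-1,K-2\}$. If $d=K$ and $s=K-1$, then $\cC^*=\emptyset$. Otherwise $\cC^*=\operatorname{conv}\{Q_0,Q_1\}+\mathbb R_{\ge0}^4$, where
\begin{align}
Q_0&=\left(\frac dn,\ \frac1{\min\{d,K-1\}-s},\ \frac{h}{(h-1)n},\ \frac{(K-1)h}{(h-1)n}\right),\\
Q_1&=\left(\frac d{n-1},\ \frac1{n-1},\ \frac1{n-1},\ \frac K{n-1}\right),
\end{align}
and $Q_1$ is omitted if $n=1$.
\end{theorem}

\begin{theorem}\label{thm:large}
Let $E=1$ and $d\le T\le K-2$. Put $t=\max\{2,\min\{n,T+2-d\}\}$ and $r=Tt+\max\{d,K-d\}$. Then $(d/n,1/n,t/n,r/n)\in\cC^*$, and every tuple in $\cC^*$ satisfies
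\begin{align}
R_1\ge\frac dn,\qquad R_2\ge\frac1n,\qquad R_S\ge\frac1{\lceil n/t\rceil}\ge\frac t{2n},\qquad R_{S_\Sigma}\ge\frac r{5n}.
\end{align}
\end{theorem}

\begin{remark}
Let $T=0$ and $E=1$. For $d<K$, Theorem~\ref{thm:sparse} shows that nonlinear schemes do not enlarge the region of \cite{weng} when the inputs are uniform on $\F_p^L$. For $d=K$ and $s\le K-2$, Theorem~\ref{thm:dense} gives a region with the single corner
\begin{align*}
\left(\frac K{K-s},\ \frac1{K-s-1},\ \frac K{(K-1)(K-s)},\ \frac K{K-s}\right).
\end{align*}
At $s=0$, this closes the gap in \cite{cyclic}. For $s\ge1$, the values $R_2=1/(K-s)$ and $R_S=1/(K-s)$ stated in \cite[Theorem~1]{weng} (in our normalization) are not achievable. Disabling one link per client, which is optimal at $s=0$, is then strictly suboptimal in $R_1$, $R_S$ and $R_{S_\Sigma}$.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:dense}, $Q_0$ is the only corner if $n\le h$. If $n>h$, then $Q_1$ has a smaller individual key and a larger upload than $Q_0$. Together, the theorems also locate a sharp threshold: for $E=1$ and $n\ge2$, the rate $R_S=1/n$ is achievable if and only if $T<\min\{d,K-d\}$.
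\end{remark}

\section{Achievability}
\subsection{Example}
Let $K=d=3$, $s=1$, $T=0$, $E=1$, $p=7$ and $(\alpha_1,\alpha_2,\alpha_3)=(2,4,1)$. Client $k$ has $L=4$ input symbols $u_{k,b},v_{k,b}$, $b=1,2$. The keys $z_k\in\F_7^3$ are uniform subject to $z_1+z_2+z_3=0$. Put $U_{k,b}=u_{k,b}+z_{k,b}$ and $V_{k,b}=v_{k,b}+z_{k,b+1}$. For $b=1,2$, the messages are
\begin{align*}
X_{m,k}(b)=U_{k,b}-\frac{\alpha_m}{\alpha_k}V_{k,b},\qquad
Y_m(b)=\Big(-\sum_k\alpha_kX_{m,k}(b),\ \sum_kX_{m,k}(b)\Big).
\end{align*}
Since $Y_m(b)$ is affine in $\alpha_m$, the messages of any two or three relays are equivalent to
\begin{align*}
\sum_kU_{k,b},\qquad\sum_kV_{k,b},\qquad\sum_k\alpha_kU_{k,b},\qquad\sum_k\alpha_k^{-1}V_{k,b},\qquad b=1,2.
\end{align*}
The first two expressions are the desired sums. The other two give four symbols with independent uniform masks.

Relay $m$ sees the masks $z_{k,b}-(\alpha_m/\alpha_k)z_{k,b+1}$. They all vanish only if each $z_k$ is a multiple of $((\alpha_m/\alpha_k)^2,\alpha_m/\alpha_k,1)$. These three vectors are independent, so the zero-sum condition forces all keys to vanish. The six masks are therefore independent and uniform. The rates are $Q_0=(\frac32,1,\frac34,\frac32)$, compared with $(2,1,1,2)$ for $d=2$.

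\subsection{General Scheme}
\subsubsection{Rationale}
We work over a sufficiently large finite extension $\F$ of $\F_p$ containing an element $\omega$ of order $K$, which exists because $p\nmid K$. Grouping input symbols into elements of $\F$ preserves sums and rates. Put $\alpha_m=\omega^m$.

Each scheme hides a change of the honest inputs by a change of the honest keys. To make this precise, let the keys take values in a vector space $\cA$, and let $z=(z_k)_k$ be uniform on a subspace $\cZ\subseteq\cA^K$. An \emph{observer}, meaning the server or a relay coalition, sees $A(w)+B(z)$, where $w$ is the input tuple and $A,B$ are linear. Let $\cZ_0=\{z\in\cA^K:\sum_kz_k=0\}$. We use the following condition on an observer and a set $\cT$.
\begin{quote}
(M) For every input difference $\delta$ supported on $\cH$, with $\sum_k\delta_k=0$ if the observer is the server, some $z\in\cZ$ supported on $\cH$ satisfies $B(z)=A(\delta)$.
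\end{quote}

\begin{lemma}\label{lem:mask}
(i) Condition (M) implies the corresponding condition \eqref{eq:relay} or \eqref{eq:server}, for every input distribution.

(ii) Let $\cZ=\cZ_0$ and fix a relay coalition. For $k\in\cH$, let $B_k$ map $z_k$ to its contribution to the messages from client $k$ to the coalition. If each $B_k$ is onto the space of these messages and the kernels of the $B_k$ span $\cA$, then (M) holds.

(iii) Suppose that (M) holds with $\cZ=\cZ_0$ for all observers and all $\cT$, and that every $B$ has rank at most $\rho$ on $\cZ_0$. If $\F$ is large enough, then (M) also holds for all of them with one subspace $\cZ\subseteq\cZ_0$ of dimension at most $T\dim\cA+\rho$.
\end{lemma}
\begin{IEEEproof}
(i) Translation by the vector in (M) preserves the key distribution and fixes $z_\cT$. So the joint law of the view and $z_\cT$ is the same for the inputs $w$ and $w+\delta$.

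(ii) Choose each honest key to produce the required messages. Then add elements of the kernels to make the keys sum to zero.

(iii) Put $N=T\dim\cA+\rho$. Each map $M:z\mapsto(z_\cT,B(z))$ has rank at most $N$ on $\cZ_0$. Hence, for a variable linear map $G:\F^N\to\cZ_0$, some minor of $MG$ of order $\operatorname{rank}M$ is a nonzero polynomial in the entries of $G$. The number and degrees of these polynomials are bounded independently of $\F$, so over a large field some $G$ makes them all nonzero. Each $MG$ then has the same image as $M$, and this image contains $(0,A(\delta))$. Take $\cZ=\operatorname{im}G$.
\end{IEEEproof}

Let $\cP_j$ be the space of polynomials over $\F$ of degree less than $j$. For $0\le c<K$, define $G_k^{(c)}(x)=\prod_{j=1}^{c}(x-\alpha_{k-j})$. The next lemma is a standard property of cyclic Reed--Solomon codes. Cyclic MDS codes were brought to gradient coding in \cite{raviv}.

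\begin{lemma}\label{lem:cyclic}
For $1\le j\le c+1$, the vectors of the $j$ leading coefficients of any $j$ of the polynomials $G_k^{(c)}$, $k\in[K]$, are linearly independent. In particular, any $c+1$ of these polynomials span $\cP_{c+1}$.
\end{lemma}
\begin{IEEEproof}
Write $G_0^{(c)}=\sum_{i=0}^c\lambda_ix^{c-i}$. By the Vandermonde determinant, a nonzero polynomial of degree less than $K$ with at most $c$ terms cannot vanish at $c$ consecutive powers of $\omega$. So every $\lambda_i$ is nonzero. Since $G_k^{(c)}=\sum_i\lambda_i\alpha_k^ix^{c-i}$, the matrix in question is a Vandermonde matrix with rescaled columns.
\end{IEEEproof}

\subsubsection{General Scheme}
The inputs are encoded by the polynomial gradient code of Ye and Abbe \cite{ye}, as in \cite{cyclic,weng}. Put $g_k=G_k^{(\kappa)}$, so that $g_k(\alpha_m)=0$ exactly when $m\notin\cR_k$. For a polynomial $u$, let
\begin{align*}
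\Lambda_ku=x^\kappa u-(x^\kappa u\bmod g_k).
\end{align*}
For every $j$, the linear map $\Lambda_k$ is a bijection from $\cP_j$ to $g_k\cP_j$. We have $\Lambda_k1=g_k$. If $\kappa\ge1$, then
\begin{align}
\Lambda_kx=(x+\sigma_k)g_k,\qquad \sigma_k=-\lambda_1\alpha_k, \label{eq:sigma}
\end{align}
with $\lambda_1\neq0$ as in the last proof for $c=\kappa$. The $\sigma_k$ are thus distinct.

A block of $n$ input symbols is read as a polynomial $w_k\in\cP_n$. Given key polynomials $z_k$, set
\begin{align}
X_{m,k}=\big(\Lambda_k(w_k+z_k)\big)(\alpha_m),\qquad
Y_m=\sum_{k\in\cU_m}X_{m,k}=\Phi(\alpha_m),\qquad
\Phi=\sum_{k\in[K]}\Lambda_k(w_k+z_k). \label{eq:scheme}
\end{align}
If the keys sum to zero, then $\Phi\in x^\kappa\sum_kw_k+\cP_\kappa$, whatever their degrees. Hence $\deg\Phi<\kappa+n=K-s$. Any $K-s$ relay messages determine $\Phi$ and therefore the sum. This attains $R_1=d/n$ and $R_2=1/n$.

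A zero-sum change of inputs or keys changes $\Phi$ by an element of $\cP_\kappa$. If $T<d$, then $|\cH|\ge\kappa+1$, and
\begin{align}
\Big\{\sum_{k\in\cH}z_kg_k:\ z_k\in\F,\ \sum_{k\in\cH}z_k=0\Big\}=\cP_\kappa. \label{eq:span}
\end{align}
Indeed, the honest $g_k$ span $\cP_{\kappa+1}$ by Lemma~\ref{lem:cyclic}, and $\sum_kz_k$ is the coefficient of $x^\kappa$.

\subsubsection{Achievability Proof for Theorem~\ref{thm:sparse}}
Use \eqref{eq:scheme} with $\cA=\cP_E$, at first with $\cZ=\cZ_0$.

\textit{Relay Security:} We may assume $|\cE|=E$. As $z_k$ ranges over $\cP_E$, the polynomial $\Lambda_kz_k$ ranges over $g_k\cP_E$. It therefore takes arbitrary values at the points $\alpha_m$, $m\in\cE\cap\cR_k$, so $B_k$ is onto.

Fix $m_0\in\cE$ and put $\psi=\prod_{m\in\cE\setminus\{m_0\}}(x-\alpha_m)$. At least $\kappa-T\ge E$ honest clients $k$ lie outside $\cU_{m_0}$. For each of them, $g_k\psi$ vanishes at every $\alpha_m$ with $m\in\cE$, so $y_k=\Lambda_k^{-1}(g_k\psi)$ lies in $\ker B_k$. The coefficients of $y_k$ are the $E$ leading coefficients of $g_k\psi$. These arise from the $E$ leading coefficients of $g_k$ by an invertible triangular map that does not depend on $k$. By Lemma~\ref{lem:cyclic}, the $y_k$ span $\cP_E$, and Lemma~\ref{lem:mask}(ii) applies.

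\textit{Server Security:} Condition (M) follows from \eqref{eq:span}.

\textit{Metrics:} The rank of $B$ on $\cZ_0$ is at most $Ed$ for a relay coalition and at most $\kappa$ for the server. Lemma~\ref{lem:mask}(iii) reduces the source key to $ET+\max\{Ed,\kappa\}$ symbols per block. Each individual key has $E$ symbols.

\subsubsection{Achievability Proof for Theorem~\ref{thm:dense}}
By time sharing, it suffices to attain $Q_0$ and $Q_1$.

\textit{The Point $Q_1$:} This is ramp secret sharing \cite{ramp}, as in the upload phase of \cite{lu}, combined with \eqref{eq:scheme}. Take $w_k\in x\cP_{n-1}$, which carries $n-1$ symbols, and independent uniform keys $z_k\in\F$. Then $\Phi\in x^\kappa\sum_kw_k+\cP_{\kappa+1}$ has degree less than $K-s$ and determines the sum. A relay sees the independent masks $g_k(\alpha_m)z_k$. For the server, (M) follows from \eqref{eq:span}. The rates are $(d,1,1,K)/(n-1)$.

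For $Q_0$, we let $h-1$ blocks share $h$ key symbols. For $\eta\in\F$, define
\begin{align}
\pi_\eta:\F^h\to\F^{h-1},\qquad \pi_\eta(z)=(z_b+\eta z_{b+1})_{b\in[h-1]}. \label{eq:pencil}
\end{align}
This map is onto, and its kernel is spanned by $((-\eta)^{h-1},\dots,-\eta,1)$. The kernels for any $h$ distinct values of $\eta$ therefore span $\F^h$.

\textit{The Point $Q_0$ for $d<K$:} Take $\cA=\F^h$ and $\cZ=\cZ_0$. Run \eqref{eq:scheme} on $h-1$ blocks, with key polynomial $z_{k,b}+z_{k,b+1}x$ in block $b$.

For relay $m$ and $k\in\cU_m$, equation \eqref{eq:sigma} gives $B_k=g_k(\alpha_m)\pi_{\alpha_m+\sigma_k}$. For $k\notin\cU_m$, the kernel of $B_k$ is all of $\cA$. Since $|\cH|\ge h$ and the $\sigma_k$ are distinct, Lemma~\ref{lem:mask}(ii) applies.

For the server, set $z_{k,h}=0$ for all $k$, and choose the zero-sum vectors $(z_{k,b})_{k\in\cH}$ in the order $b=h-1,\dots,1$. By \eqref{eq:span}, step $b$ can make the key contribution in block $b$ equal to any element of $\cP_\kappa$. It does not affect the blocks already treated. So (M) holds.

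There are $n(h-1)$ input symbols, $h$ individual key symbols and $(K-1)h$ source key symbols, which gives $Q_0$.

\textit{The Point $Q_0$ for $d=K$ and $n\ge2$:} Here we replace \eqref{eq:scheme} by a matrix code. An input block is an $n\times n$ matrix $w_k$ with zero diagonal, with rows and columns indexed by $0,\dots,n-1$. Put $\mathbf v_k=(1,\alpha_k,\dots,\alpha_k^{n-1})^\top$. Let $\Gamma_k(w)$ be the unique matrix that agrees with $w$ off the diagonal and satisfies $\Gamma_k(w)\mathbf v_k=0$. For zero-sum key matrices $Z_k$, set
\begin{align*}
X_{m,k}=\mathbf v_m^\top\Gamma_k(w_k+Z_k),\qquad
Y_m=\sum_kX_{m,k}=\mathbf v_m^\top\Phi,\qquad
\Phi=\sum_k\Gamma_k(w_k+Z_k).
\end{align*}
Any $n=K-s$ relay messages determine $\Phi$, whose off-diagonal part is $\sum_kw_k$. A block has $n(n-1)$ input symbols. The message $Y_m$ has $n$ symbols, while $X_{m,k}$ lies in the $(n-1)$-dimensional space $\mathbf v_k^\perp$. This gives $R_1=K/n$ and $R_2=1/(n-1)$.

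Use $h-1$ blocks, $\cA=(\F^h)^{n-1}$ and $\cZ=\cZ_0$. Write the key of client $k$ as $z_{k,i}\in\F^h$, $0\le i\le n-2$. In block $b$, the matrix $Z_k$ has $z_{k,i,b}$ at position $(i,i+1)$, has $z_{k,i,b+1}$ at position $(i+1,i)$, and is zero elsewhere. The key rates are then those of $Q_0$. With unit row vectors $\mathbf u_i$, in block $b$ we have
\begin{align*}
\mathbf v_m^\top\Gamma_k(Z_k)=\sum_{i=0}^{n-2}\alpha_m^i\Big(z_{k,i,b}-\frac{\alpha_m}{\alpha_k}z_{k,i,b+1}\Big)(\mathbf u_{i+1}-\alpha_k\mathbf u_i).
\end{align*}
The vectors $\mathbf u_{i+1}-\alpha_k\mathbf u_i$ form a basis of $\mathbf v_k^\perp$. So, up to a change of basis in the message space, $B_k$ consists of $n-1$ copies of $\pi_{-\alpha_m/\alpha_k}$. Lemma~\ref{lem:mask}(ii) gives (M) for relay $m$.

For the server, a zero-sum input difference changes $\Phi$ by a diagonal matrix in each block. Zero-sum keys supported on $\cH$ contribute, in block $b$, the diagonal matrix with entries $-\xi_{i,b}-\xi'_{i-1,b}$, where
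\begin{align*}
\xi_{i,b}=\sum_{k\in\cH}\alpha_kz_{k,i,b},\qquad
\xi'_{i,b}=\sum_{k\in\cH}\alpha_k^{-1}z_{k,i,b+1}\qquad(0\le i\le n-2),
\end{align*}
and $\xi_{n-1,b}=\xi'_{-1,b}=0$. The displayed quantities can be prescribed jointly and arbitrarily. For $h\ge3$, this is because the vectors $(1)_{k\in\cH}$, $(\alpha_k)_{k\in\cH}$ and $(\alpha_k^{-1})_{k\in\cH}$ are independent. For $h=2$, there is one block, the quantities involve disjoint key symbols, and each is a nonzero functional on zero-sum vectors. So all diagonal matrices occur, and (M) holds.

\subsubsection{Achievability Proof for Theorem~\ref{thm:large}}
Use \eqref{eq:scheme} with $\cA=\cP_t$, at first with $\cZ=\cZ_0$. Note that $t\ge2$ and $\kappa\ge2$.

\textit{Relay Security:} For $k\in\cU_m$, the functional $B_k$ satisfies $(B_k1,B_kx)=g_k(\alpha_m)(1,\alpha_m+\sigma_k)$. These functionals are nonzero and pairwise nonproportional. For $k\notin\cU_m$, the kernel is $\cA$. So the kernels of any two honest clients span $\cA$, and Lemma~\ref{lem:mask}(ii) applies.

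\textit{Server Security:} Let $\cW=\sum_{k\in\cH}g_k\cP_t$. An element of $\cW\cap\cP_\kappa$ equals $\sum_{k\in\cH}\Lambda_kz_k$ with $z_k\in\cP_t$, and its degree forces $\sum_kz_k=0$. It thus suffices to show that $\sum_{k\in\cH}\Lambda_k\delta_k\in\cW$ for all zero-sum $\delta_k\in\cP_n$. This is clear if $t\ge n$. Otherwise $t=T+2-d$. Consider the cyclic distances from each honest client to the next one.

If at least two distances are $t$ or more, then the set $\cH+\{0,\dots,t-1\}$ has at least $|\cH|-2+2t\ge\kappa+t$ elements. For $j\in k+\{0,\dots,t-1\}$, we have $G_j^{(\kappa+t-1)}\in g_k\cP_t$. Lemma~\ref{lem:cyclic} now gives $\cW=\cP_{\kappa+t}\supseteq\cP_\kappa$.

If not, the honest clients form a path with steps shorter than $t$. By linearity, it suffices to treat $(\Lambda_k-\Lambda_{k'})u$ for neighbors $k,k'$ on this path. The polynomial $g=\gcd(g_k,g_{k'})$ has degree $\kappa-j$ for some $j<t$. Then
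\begin{align*}
(\Lambda_k-\Lambda_{k'})u\in g\cP_j\subseteq g\cP_{2j}=g_k\cP_j+g_{k'}\cP_j\subseteq\cW,
\end{align*}
where the equality holds because $g_k/g$ and $g_{k'}/g$ are coprime of degree $j$.

\textit{Metrics:} Each key has $t$ symbols per block, and Lemma~\ref{lem:mask}(iii) with $\rho=\max\{d,\kappa\}$ reduces the source key to $r$ symbols.

\section{Converse}
Fix any scheme satisfying \eqref{eq:correct}--\eqref{eq:server}. We use the sliding-window inequality of Jiang, Marukala and Liu \cite{jiang} in the following form.

\begin{lemma}\label{lem:window}
Arrange $N$ random variables on a cycle. Let $F_j$ be the average joint entropy of $j$ consecutive variables, possibly conditioned on a fixed variable, with $F_0=0$. Then $F_j-F_{j-1}$ is the average entropy of a variable given its $j-1$ predecessors, and also given its $j-1$ successors. Both $F_j-F_{j-1}$ and $F_j/j$ are nonincreasing for $1\le j\le N$.
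\end{lemma}
\begin{IEEEproof}
The first claim is the chain rule. The increments are nonincreasing because conditioning reduces entropy, and $F_j/j$ is their running average.
\end{IEEEproof}

Let $\gamma_1\ge\dots\ge\gamma_K$ be these increments for the keys $S_1,\dots,S_K$. Then $LR_S\ge\gamma_1$ and $LR_{S_\Sigma}\ge\sum_i\gamma_i$. The first part of the next lemma is the usual cut-set argument.

\begin{lemma}\label{lem:basic}
(i) If $\cN\subseteq\cR_k$ and $|\cN|=n$, then
\begin{align}
H\big((X_{m,k})_{m\in\cN}\mid D_{-k}\big)\ge H(Y_\cN\mid D_{-k})=L+H(Y_\cN\mid D_{-k},\Theta_k). \label{eq:cut}
\end{align}
(ii) If $|\cT|\le T$, $k_0\notin\cT$ and $\cB\cap\cR_{k_0}=\emptyset$, then $H(Y_\cB\mid D_\cT)=H(Y_\cB\mid D_\cT,\Theta)$.
\end{lemma}
\begin{IEEEproof}
(i) Given $D_{-k}$, the message $Y_m$ is a function of $X_{m,k}$ if $m\in\cR_k$, and is known otherwise. So $(Y_\cN,D_{-k})$ determines $n+\kappa=K-s$ relay messages, hence $\Theta_\Sigma$, and hence $\Theta_k$. Also $H(\Theta_k\mid D_{-k})=L$.

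(ii) The sum $\Theta_\Sigma$ is independent of $D_{-k_0}$. With \eqref{eq:server}, this gives
\begin{align*}
I(\Theta_{-k_0};Y_\cB\mid D_\cT)\le I(\Theta_{-k_0};\Theta_\Sigma\mid D_\cT)+I(\Theta_{-k_0};Y_\cB\mid\Theta_\Sigma,D_\cT)=0.
\end{align*}
Conditioning further on $\Theta_{k_0}$ has no effect, since it is independent of $D_{-k_0}$, which determines $Y_\cB$.
\end{IEEEproof}

\subsubsection{Proof of the Bounds on $R_1$ and $R_2$}
For each link $(m,k)$, put
\begin{align*}
a_{m,k}=H(Y_m\mid D_{-k}),\qquad e_{m,k}=H(Y_m\mid D_{-k},\Theta_k).
\end{align*}
Let $aL$ and $eL$ be their averages over the $Kd$ links. By \eqref{eq:cut}, $\sum_{m\in\cN}a_{m,k}\ge L+\frac1n\sum_{m\in\cN}e_{m,k}$. Averaging over $k$ and $\cN$ yields
\begin{align}
na\ge1+e,\qquad 0\le e\le a. \label{eq:ae}
\end{align}
Since $a_{m,k}\le H(X_{m,k}\mid D_{-k})$ and $a_{m,k}\le H(Y_m)$,
\begin{align}
R_1\ge da\ge d/n,\qquad R_2\ge a\ge1/n. \label{eq:comm}
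\end{align}

Now let $d=K$. Any set $\cN$ of $n$ relays determines the sum, while each $Y_m$ is independent of it by \eqref{eq:relay}. For $m\in\cN$, therefore,
\begin{align*}
L=I(\Theta_\Sigma;Y_{\cN\setminus\{m\}}\mid Y_m)\le\sum_{j\in\cN\setminus\{m\}}H(Y_j).
\end{align*}
Averaging gives
\begin{align}
(n-1)R_2\ge1\qquad\text{if }d=K. \label{eq:full}
\end{align}
In particular, no scheme exists for $d=K$ and $s=K-1$.

\subsubsection{Proof of $R_S\ge E/n$ in Theorem~\ref{thm:sparse}}
Put $f_k(\cE)=H((X_{m,k})_{m\in\cE\cap\cR_k}\mid D_{-k})$. Close $\cR_k$ into a cycle of length $d$. By \eqref{eq:cut} and Lemma~\ref{lem:window}, since $E\le n$,
\begin{align}
\sum_{\cE}f_k(\cE)\ge dEL/n, \label{eq:windows}
\end{align}
where the sum runs over the $d$ windows of length $E$ on this cycle. Choose one with $f_k(\cE)\ge EL/n$. If $|\cT|\le T$ and $k\notin\cT$, then \eqref{eq:relay} gives
\begin{align*}
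EL/n\le H\big((X_{m,k})_{m\in\cE}\mid D_\cT\big)=H\big((X_{m,k})_{m\in\cE}\mid D_\cT,\Theta\big)\le H(S_k\mid S_\cT).
\end{align*}
Thus $R_S\ge E/n$. By the chain rule, we also get
\begin{align}
H(S_\Sigma)\ge ETL/n+H(S_{[K]}\mid S_\cT)\qquad\text{whenever }|\cT|=T. \label{eq:colluders}
\end{align}

\subsubsection{Proof of $R_{S_\Sigma}\ge(ET+\max\{Ed,\kappa\})/n$ in Theorem~\ref{thm:sparse}}
We bound the last term of \eqref{eq:colluders} in two ways.

First, let $\cE$ range over the $K$ intervals of $E$ consecutive relays in the network. Since $E\le\min\{d,\kappa\}$, their nonempty intersections with $\cR_k$ are the $d-E+1$ subintervals of length $E$, and the prefixes and suffixes of lengths $1,\dots,E-1$. Pair the prefix of length $j$ with the suffix of length $E-j$. Their union is a window in \eqref{eq:windows}, so subadditivity gives $\sum_\cE f_k(\cE)\ge dEL/n$ for this range of $\cE$ as well. Hence some interval $\cE$ satisfies $\sum_kf_k(\cE)\ge dEL/n$. It is linked to $d+E-1<K-T$ clients. Choose $\cT$ of size $T$ among the other clients. By \eqref{eq:relay} and the chain rule over clients,
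\begin{align*}
H(S_{[K]}\mid S_\cT)\ge H(X_\cE\mid D_\cT,\Theta)=H(X_\cE\mid D_\cT)\ge\sum_kf_k(\cE)\ge dEL/n.
\end{align*}

Second, for $0\le i<n$, put $\mu_{k,i}=H(Y_{k+i}\mid Y_k,\dots,Y_{k+i-1},D_{-k})$. By \eqref{eq:cut}, $\sum_i\mu_{k,i}\ge L$ for every $k$. Average over $i$ and over the intervals of $\kappa$ clients. After rotating the indices, we find an $i$ with $\sum_{k=1}^\kappa\mu_{k,i}\ge\kappa L/n$.

Let $k_0=\kappa+i+1$, which lies in $\{\kappa+1,\dots,K\}$. The set $\cB=\{i+1,\dots,i+\kappa\}$ is the complement of $\cR_{k_0}$. Since $T\le d-1$, we can choose $\cT$ of size $T$ outside $[\kappa]\cup\{k_0\}$. By Lemma~\ref{lem:basic}(ii),
\begin{align*}
H(S_{[K]}\mid S_\cT)&\ge H(Y_\cB\mid D_\cT,\Theta)=H(Y_\cB\mid D_\cT)\\
&\ge\sum_{k=1}^\kappa H(Y_{k+i}\mid Y_{i+1},\dots,Y_{k+i-1},D_{-k})\ge\sum_{k=1}^\kappa\mu_{k,i}\ge\kappa L/n.
\end{align*}
The comparison with $\mu_{k,i}$ holds because each relay in the conditioning lies in $\{k,\dots,k+i-1\}$ or in $\{k-\kappa,\dots,k-1\}$, and in the latter case its message is a function of $D_{-k}$. This completes the proof of Theorem~\ref{thm:sparse}.

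\subsubsection{Proof of the Converse of Theorem~\ref{thm:dense}}
Here $2\le h\le d$, so one relay can hear all honest clients. Take $\cH\subseteq\cU_m$ with $|\cH|=h$, let $\cT$ be its complement in $[K]$, and fix $k\in\cH$. Relay $m$ knows $V=((X_{m,j})_{j\in\cH\setminus\{k\}},Y_m)$. Expand $H(V\mid D_\cT)$ by the chain rule with $Y_m$ last. The conditioning in the term of client $j$ is a function of $D_{-j}$, so $H(V\mid D_\cT)\ge\sum_{j\in\cH}a_{m,j}$. On the other hand, \eqref{eq:relay} gives
\begin{align*}
H(V\mid D_\cT)=H(V\mid S_\cT,\Theta)\le H(S_{\cH\setminus\{k\}},Y_m\mid S_\cT,\Theta)=H(S_{\cH\setminus\{k\}}\mid S_\cT)+e_{m,k}.
\end{align*}
Therefore
\begin{align}
H(S_{\cH\setminus\{k\}}\mid S_\cT)\ge\sum_{j\in\cH}a_{m,j}-e_{m,k}. \label{eq:key}
\end{align}
So $h-1$ keys must mask $h$ messages, except for the residual randomness $e_{m,k}$, which costs communication by \eqref{eq:ae}.

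Put $\zeta=(ha-e)/(h-1)$. Choose $m$ uniformly, and then a uniformly random ordering $k_1,\dots,k_d$ of $\cU_m$. Let $\beta_i$ be the average, over these choices, of
\begin{align*}
H(S_{k_i}\mid S_{k_1},\dots,S_{k_{i-1}},S_{[K]\setminus\cU_m}).
\end{align*}
The ordering is exchangeable and conditioning reduces entropy, so $\beta_1\ge\dots\ge\beta_d$. Each $(m,k_i)$ is a uniformly random link. Averaging \eqref{eq:key} with $\cH=\{k_{d-h+1},\dots,k_d\}$ and $k=k_d$ gives $\sum_{i=d-h+1}^{d-1}\beta_i\ge(h-1)\zeta L$. By monotonicity, $\sum_{i=1}^{d-1}\beta_i\ge(d-1)\zeta L$.

Both $\sum_{i=1}^d\beta_i$ and $\sum_{i=\kappa+1}^K\gamma_i$ equal the average of $H(S_{\cU_m}\mid S_{[K]\setminus\cU_m})$. Both $\beta_d$ and $\gamma_K$ equal the average of $H(S_k\mid S_{-k})$, which is at least $eL$ because $e_{m,k}\le H(S_k\mid S_{-k})$. Subtracting, we obtain
\begin{align*}
\sum_{i=\kappa+1}^{K-1}\gamma_i\ge(d-1)\zeta L.
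\end{align*}
This sum has $d-1\ge1$ terms, so $\gamma_i\ge\zeta L$ for all $i\le\kappa+1$. It follows that $R_S\ge\zeta$ and $R_{S_\Sigma}\ge(K-1)\zeta+e$. Together with \eqref{eq:comm}, this shows that the rate tuple is coordinatewise at least
\begin{align*}
\Psi(a,e)=\Big(da,\ a,\ \frac{ha-e}{h-1},\ (K-1)\frac{ha-e}{h-1}+e\Big).
\end{align*}

The map $\Psi$ is linear and increasing in $a$. Let $Q_0'=\Psi(1/n,0)$, and note that $Q_1=\Psi(\frac1{n-1},\frac1{n-1})$ for $n\ge2$. By \eqref{eq:ae}, there are three cases.
\begin{itemize}
\item If $n\ge2$ and $e\le\frac1{n-1}$, then $\Psi(a,e)\ge\Psi(\frac{1+e}n,e)$, which lies on the segment from $Q_0'$ to $Q_1$.
\item If $n\ge2$ and $e>\frac1{n-1}$, then $\Psi(a,e)\ge\Psi(e,e)=e\,(d,1,1,K)\ge Q_1$.
\item If $n=1$, then $\Psi(a,e)\ge\Psi(1,0)+\Psi(e,e)\ge Q_0'$.
\end{itemize}
For $d<K$, we have $Q_0'=Q_0$. For $d=K$, these points differ only in the second coordinate. That coordinate equals $1/(n-1)$ in both $Q_0$ and $Q_1$, and \eqref{eq:full} supplies the bound. This proves Theorem~\ref{thm:dense}.

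\subsubsection{Proof of the Key Bounds in Theorem~\ref{thm:large}}
Split $\{0,\dots,n-1\}$ into $\nu=\lceil n/t\rceil$ intervals of length at most $t$. By \eqref{eq:cut}, for one such interval $\mathcal I$, the average over $k$ of $H(Y_{k+\mathcal I}\mid D_{-k})$ is at least $L/\nu$.

The clients linked to the relays in $k+\mathcal I$ form an interval that contains $k$ and has at most $d+t-1\le T+1$ elements. Extend it to an interval $k+\mathcal J$ of exactly $T+1$ clients, with $\mathcal J$ independent of $k$. Let $\cT=(k+\mathcal J)\setminus\{k\}$. Since $T+1<K$, some client $k_0$ lies outside $k+\mathcal J$. Lemma~\ref{lem:basic}(ii) gives
\begin{align*}
H(Y_{k+\mathcal I}\mid D_{-k})\le H(Y_{k+\mathcal I}\mid D_\cT)=H(Y_{k+\mathcal I}\mid D_\cT,\Theta)\le H(S_k\mid S_\cT).
\end{align*}
The set $\cT$ contains the $\lceil T/2\rceil$ nearest clients on one side of $k$, the same side for all $k$. By Lemma~\ref{lem:window}, $\gamma_i\ge L/\nu$ for all $i\le\lceil T/2\rceil+1$. Since $t\le2n$, we have $\nu\le2n/t$, and so
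\begin{align*}
R_S\ge\frac1\nu\ge\frac t{2n},\qquad R_{S_\Sigma}\ge\frac T{2\nu}\ge\frac{Tt}{4n}.
\end{align*}
The scheme is also secure without colluding clients, and $d<K$. So Theorem~\ref{thm:sparse} gives $R_{S_\Sigma}\ge\max\{d,\kappa\}/n$. Adding this to four times the previous bound yields $5R_{S_\Sigma}\ge r/n$, which proves Theorem~\ref{thm:large}.

\section{Conclusion}
For cyclic networks with lost relay messages and uniform inputs, we determined the rate region when the server or one relay colludes with $T\le\min\{d-1,K-2\}$ clients. This includes full association. We also determined it for coalitions of $E\le d-s$ relays when $T<d$ and $T+E\le K-d$. For $E=1$ and $T\ge d$, our key rates are in general optimal only up to constant factors. Their exact values, and the region for the remaining relay coalitions, are left open.

\end{document}
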